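# The Price of Flattening: How Many Layers of Intermediaries Does a Digital Supply Chain Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tools that let a creator rework existing content also let her customers do so, so every link of a digital supply chain can be bypassed. We ask how much of the available economies of scale a market retains under this threat. We study $C$ consumers with arbitrary tastes over finitely many items, and up to $k$ layers of intermediaries. Each intermediary reworks one upstream item and charges a fee per final consumer. Entry is free and Poisson, and a firm observes only its own upstream chain.

The market's *lag* is the smallest $L$ such that every equilibrium achieves the welfare of a planner whose production costs are $L$ times higher. If every positive number is within a constant factor of a permitted fee, we show that the worst-case lag is $\Theta(\ell^3C^{1/\ell})$, where $\ell=\min\{k+1,\lceil\ln C\rceil\}$. It is therefore of order $\sqrt C$ with one layer, $C^{1/3}$ with two, and $\log^3C$ with $\ln C$ layers or more. With a single fixed fee, it is exactly $C$ at every depth. The lower bound comes from an economy in which an arbitrarily small cost reduction removes every intermediary.

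## 1 Introduction

Digital content is often made in stages. One firm builds a general-purpose asset, a second adapts it to a genre, and a third tailors it to a small community. Each stage is paid for once and serves everyone downstream. Generative AI makes these adaptations cheap, and it makes them equally available to the buyer at every stage.

Ali, Immorlica, Jagadeesan and Lucier (2025) isolate this tension with one intermediary, identical consumers and a fixed fee. For power costs, among others, the intermediary survives only at intermediate production costs. They show that the fee structure matters, and they leave competition and heterogeneous tastes open.

Behind their analysis is a broader question: can a market be trusted to flatten a supply chain only when little is lost? There are several reasons for doubt. A posted fee cannot collect everyone's willingness to pay. Fees accumulate along the chain. An upstream firm may be worthless unless others later build on its work. We determine the combined worst-case effect of these forces, up to a constant factor, at every depth.

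**Model and results overview.** Anyone who holds an item can rework it into another at a cost. Firms enter in up to $k$ layers and choose per-consumer fees from a menu. They do not coordinate, and they do not observe rival chains. Consumers may buy at any layer and finish the work themselves.

We measure performance by the *lag*: the factor by which a planner's costs must be inflated before every equilibrium is guaranteed to match her welfare. With no intermediaries the lag is $C$, since each consumer may have to repeat the same work. Call a menu *flexible* if every positive number is within a constant factor of one of its fees.

- **Each layer takes a further root.** For flexible menus, the worst-case lag is $\Theta(\ell^3C^{1/\ell})$ with $\ell=\min\{k+1,\lceil\ln C\rceil\}$ (Theorem 6). The constants do not depend on $k$ or $C$.

| Layers | $0$ | $1$ | $2$ | fixed $k$ | $\ge\ln C$ |
|---|---|---|---|---|---|
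| Flexible menu | $C$ | $\Theta(\sqrt C)$ | $\Theta(C^{1/3})$ | $\Theta(C^{1/(k+1)})$ | $\Theta(\log^3C)$ |
| One fixed fee | $C$ | $C$ | $C$ | $C$ | $C$ |

- **The guarantee covers every audience.** The upper bound holds for each group of consumers, with the group's size in place of $C$ (Theorem 5).

- **A small improvement can cause the worst case.** In the lower-bound economy, a flexible menu leads all but $O(1)$ consumers, in expectation, to use intermediaries. After an arbitrarily small cost reduction, no firm enters under any menu (Theorem 4).

- **Average costs add in square roots.** In symmetric genre hierarchies with flexible menus, we locate the disintermediation threshold up to a constant factor. Layers with per-consumer costs $a_1,\dots,a_d$ need a willingness to pay of order $(\sqrt{a_1}+\dots+\sqrt{a_d})^2$ (Theorem 2).

**Model extensions.** For each fixed $k$, we find the order of the lag for every menu (Theorem 7). If content cannot be reworked, one layer with a flexible menu already has lag $\Theta(\log C)$ (Proposition 8).

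### 1.1 Related work

**Creators and generative AI.** The closest work is Ali et al. (2025), from whom we take the shared technology and the per-consumer fee. Competition among creators is studied by Jagadeesan et al. (2023) and Yao et al. (2023). More recently, Anagnostides et al. (2026) design cost-oblivious payment rules, and Luo et al. (2026) let heterogeneous consumers choose between two creators and prompting an AI system. These models do not have successive layers of freely entering creators.

**Sharing fixed costs.** Logarithmic losses are familiar for a single excludable public good (Moulin and Shenker, 2001; Roughgarden and Sundararajan, 2009). Proposition 8 is a market version of that phenomenon. In networks with fair cost sharing, the best equilibrium is within a logarithmic factor of optimal, but the worst can lose a linear factor (Anshelevich et al., 2008). Equilibria that resist coalitions lose a logarithmic factor, but need not exist (Epstein et al., 2009). Our equilibria always exist, allow only single-firm deviations, and all satisfy the bound.

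**Shallow trees.** Our planner solves a prize-collecting directed Steiner problem. The upper bound uses the idea of height reduction (Zelikovsky, 1997; Helvig et al., 2001). Its order coincides with the guarantee of the recursive greedy algorithm of Charikar et al. (1999); see Grandoni et al. (2019) for the corrected guarantee and a better centralized algorithm. That a line is costly to span with a shallow tree is known from Dinitz et al. (2008). These works concern optimization without incentives.

**Chains and random entry.** Hinnosaar (2019) studies stacked markups on a fixed network, and Elliott et al. (2022) study supply networks near a critical point. We borrow Poisson entry from Butters (1977) and Myerson (1998), and passive beliefs from McAfee and Schwartz (1994). Our main lower-bound tool, Lemma 11, is inspired by the capacity bound for percolation on trees (Lyons, 1992). Here the flow is dictated by a consumer's ranking of offers, which need not respect the tree's structure.

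## 2 Model

There is a finite set $X$ of items, including a blank item $o$ that everyone holds. Anyone holding $x$ can make $y$ at cost $\nu\,c(x,y)$. We assume that $c(x,x)=0$, that $c(x,y)\in(0,\infty]$ for $x\ne y$, and that $c$ satisfies the triangle inequality. Copies are free. The parameter $\nu>0$ is the price of the technology, which competing suppliers provide at cost.

Each of $C\ge2$ consumers consumes one item. Consumer $j$ has values $w_j:X\to\mathbb R_{\ge0}$ with $w_j(o)=0$. We call $(X,c,(w_j)_j)$ an *economy*.

The platform permits $k\ge1$ layers and a *menu* of fees $A\subset(0,\infty)$, with finitely many points in each compact subinterval of $(0,\infty)$. The menu's *gap* $\rho$ is the least number such that $A$ meets $[t/\rho,t]$ for every $t>0$. If there is no such number, $\rho=\infty$. The powers of two have gap $2$, and a single fee has infinite gap.

**Example 1.** Let the items be quality levels, with $c(o,w)=g(w)$ and no reworking. Take identical consumers, $k=1$ and $A=\{\alpha\}$. An empty market is then an equilibrium exactly when a lone entrant cannot profit. Up to ties and the discretization of quality, this is the disintermediation condition of Ali et al.

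**Stages of the game.**

1. First-layer firms enter. Each makes an item from $o$ and posts a fee from $A$.
2. In layers $2,\dots,k$, licensees enter below each firm of the previous layer. A licensee observes only its upstream chain. It reworks its licensor's item and posts its own fee.
3. Consumers observe all offers. Each either starts from $o$, or buys one firm's item and pays the fee of every firm in that firm's chain. She may then rework her item for her own use.

### 2.1 Utility functions

A firm's *type* is its chain $h=((x_1,r_1),\dots,(x_i,r_i))$. Here $i\le k$, $x_0=o$, and each step has positive finite cost. Write
$$x_h=x_i,\qquad r_h=r_i,\qquad c_h=c(x_{i-1},x_i),\qquad P(h)=r_1+\dots+r_i.$$
The prefixes of $h$ are $h_0=\varnothing,h_1,\dots,h_i=h$. The empty type stands for self-production, with $x_\varnothing=o$ and $P(\varnothing)=0$.

Consumer $j$'s utility from an offer of type $h$ is
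$$u_j(h)=\max_y\{w_j(y)-\nu c(x_h,y)\}-P(h).$$
In particular $u_j(\varnothing)\ge0$. A firm pays $\nu c_h$ and receives $r_h$ for each consumer who buys from it or from one of its descendants.

### 2.2 Equilibrium concept and equilibrium existence

An *entry profile* gives each nonempty type $h$ an intensity $\lambda(h)\ge0$, positive for finitely many children of any type. Starting from a root of type $\varnothing$, each node independently receives a $\mathrm{Poisson}(\lambda(h))$ number of licensees of each child type $h$. An *$h$-tree* is a node of type $h$ together with its random descendants.

To break ties, each node, including the root, draws an independent uniform label $\xi\in[0,1]$. Its *score* for consumer $j$ is $(u_j(h),\xi)$, ordered lexicographically. She chooses the highest score. Let $Z_j(h)$ be the highest score in an $h$-tree. Its distribution has no atoms.

Beliefs are passive: a firm expects the other licensees of its ancestors to follow the profile. A firm of type $h$ in layer $i$ therefore expects to be paid by $j$ with probability
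$$D_j(h)=\Pr\big[Z_j(h_i)>Z_j(h_s)\text{ for all }s<i\big],\tag{1}$$
where $Z_j(h_0),\dots,Z_j(h_i)$ are independent. Lemma 9 confirms that this belief is correct for types that occur. Let $D(h)=\sum_jD_j(h)$.

A profile is an **equilibrium** if, for every nonempty type $h$,
$$r_hD(h)\le\nu c_h,\qquad\text{with equality if }\lambda(h)>0.\tag{2}$$
Condition (2) also applies below types that never enter. Thus licensees respond rationally to an unexpected entrant.

**Theorem 1.** *An equilibrium exists for every economy and every $\nu$, $k$ and $A$.*

All proofs are in the appendix. We write $u_j^*$ for consumer $j$'s realized utility and $p_j$ for the probability that she buys. *Disintermediation* means that no firm enters.

## 3 Characterization of Disintermediation

### 3.1 Special class of economies: genre hierarchies

A *private item* is valued by only one consumer, can be made only from $o$, and cannot be reworked. It represents fully personalized content.

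In a *genre hierarchy*, the other items form a tree with root $o$ and all leaves at level $M$. Production only moves down the tree, and edges into the same level have the same cost. Write $c(i,i')$ for the total cost of descending from level $i$ to level $i'$.

Each consumer values one leaf at $w$ and the rest of the tree at zero. Every level-$i$ node lies above the leaves of exactly $n_i$ consumers. Consumers may also have one private item each, with a common value and cost.

Let $t=w-u_j(\varnothing)$ be the common willingness to pay for one's leaf. Define
$$R=\min_{\substack{1\le d\le k\\0=i_0<\dots<i_d\le M}}\left\{\Big(\sum_{s=1}^d\sqrt{c(i_{s-1},i_s)/n_{i_s}}\Big)^2+c(i_d,M)\right\}.$$

**Theorem 2.** *Consider any equilibrium in a genre hierarchy.*

1. *If $t<\nu R/16$, disintermediation occurs.*
2. *If $t>\rho\nu R$, then $\sum_jp_j\ge C(1-\rho\nu R/t)$.*

For intuition, consider $d$ layers with equal fees and equal per-consumer costs. Zero profit in every layer suggests that a firm has, on average, one licensee leading toward a given consumer. The chain is then a critical branching process, which survives $d$ steps with probability of order $1/d$. Fees must be about $d$ times average cost to compensate.

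Suppose that the private item has cost $B$ and value $w+\Delta$, with $\Delta>0$. Then
$$t/\nu=\min\{w/\nu,\ c(0,M),\ B-\Delta/\nu\}.$$
So disintermediation occurs at both extremes of $\nu$, as in Ali et al. Here personalization causes it at low costs, even when fees are flexible.

### 3.2 General economies

A *plan* is a finite rooted tree $T$ whose nodes are labelled by items, with root $o$, together with an item $y_j$ in $T$ for each consumer. Its cost $c(T)$ is the sum of its edge costs. Plans may have any depth.

The next result limits how many consumers can fall far short of a plan.

**Theorem 3.** *Let $\rho<\infty$. Fix an equilibrium, an integer $1\le d\le k$, and a plan with $\Gamma=\nu c(T)\in(0,\infty)$. For every $t>0$,*
$$\sum_j\Pr\big[u_j^*<w_j(y_j)-t\big]\le32\rho d^2\,(\Gamma/t)^{1+1/d}.$$

*Proof sketch.* Compress the plan into $d$ layers of hypothetical entrants. If a consumer would do better with this chain, then some entrant along it, together with its licensees, beats everything otherwise available to her. She counts toward that entrant's demand, which (2) caps. ∎

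In the other direction, disintermediation can occur when the gains from sharing are still large. Throughout, $\ell=\min\{k+1,\lceil\ln C\rceil\}$ and
$$\mathrm{OPT}(\nu)=\max_{\text{plans}}\Big\{\sum_jw_j(y_j)-\nu c(T)\Big\}.$$

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For all $C\ge2$, $k\ge1$ and $\varepsilon\in(0,1]$, there is an economy in which, for every menu and every equilibrium:*

1. *at $\nu=1+\varepsilon$, we have $\sum_jp_j\ge C-512\rho$;*
2. *at every $\nu\le1$, disintermediation occurs;*
3. *at $\nu=1$, we have $\sum_ju_j^*<\mathrm{OPT}(L)$ for every $0<L<\kappa\ell^3C^{1/\ell}$.*

The economy is a line of successive refinements. Its consumers are spread along the line and across several scales of willingness to pay.

## 4 Welfare Consequences

Social welfare $W$ is expected consumer utility plus expected profit. In equilibrium expected profits are zero, so $W=\sum_j\mathbb E\,u_j^*$.

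### 4.1 Consumer utility

**Theorem 5.** *In every equilibrium, for every group $S$ of $n\ge1$ consumers, every plan of finite cost, and every integer $1\le d\le k$,*
$$\sum_{j\in S}\mathbb E\,u_j^*\ \ge\ \sum_{j\in S}w_j(y_j)-\min\Big\{n,\ 32(d+1)^3\rho^{\frac d{d+1}}n^{\frac1{d+1}}\Big\}\,\nu c(T).$$

The plan may be designed for $S$ alone. With a flexible menu and enough layers, every audience does as well in total as if it ran its own ideal supply chain at polylogarithmically inflated costs. This holds whatever the other consumers' tastes are.

### 4.2 Social welfare

The *lag* $L(C,k,A)$ is the least $L\ge1$ such that $W\ge\mathrm{OPT}(L\nu)$ for every economy with $C$ consumers, every $\nu$, and every equilibrium.

To interpret it, note that with the power costs $g(w)=w^\beta$ of Ali et al., the first best is proportional to $\nu^{-1/(\beta-1)}$. There, a lag of $L$ corresponds to a share $L^{-1/(\beta-1)}$ of first-best welfare.

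**Theorem 6 (Main theorem).** *For all $C\ge2$ and $k\ge1$, and every menu with gap $\rho$,*
$$\kappa\,\ell^3C^{1/\ell}\ \le\ L(C,k,A)\ \le\ 32\rho\,\ell^3C^{1/\ell}.$$

For flexible menus, polylogarithmic lag is thus achieved if and only if $k=\Omega(\log C/\log\log C)$. No number of layers brings it below order $\log^3C$.

The theorem also bounds the harm from disintermediation. If it occurs at $\nu$, then self-production already achieves $\mathrm{OPT}(32\rho\ell^3C^{1/\ell}\nu)$. By Theorem 4, this factor has the best possible order for flexible menus.

In the upper bound, the three factors of $\ell$ have separate sources: compressing the plan into few layers, stacking fees, and charging one fee to consumers who differ in willingness to pay. The lower bound shows that all three losses can occur together.

## 5 Extensions

### 5.1 Rigid fee structures

**Theorem 7.** *Let $\sigma=\min\{\rho,C\}$. For every menu,*
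$$\frac{\sigma\,(C/\sigma)^{1/(k+1)}}{8(k+1)}\ \le\ L(C,k,A)\ \le\ 32(k+1)^3\,\sigma\,(C/\sigma)^{1/(k+1)}.$$
*If $\rho>C$, and in particular if there is a single fee, then $L(C,k,A)=C$.*

At fixed depth, the order of the lag depends on the menu only through its gap. Extra layers reduce the factor $C/\sigma$ and leave the factor $\sigma$ untouched.

### 5.2 Content that cannot be reworked

**Proposition 8.** *Suppose that $\rho<\infty$ and that $c(x,y)=\infty$ whenever $x\notin\{o,y\}$. Then every equilibrium has $W\ge\mathrm{OPT}(\rho(1+\ln C)\nu)$. Under no menu does a factor below $\sum_{j\le C}1/j$ suffice for all such economies.*

Allowing reworking therefore raises the one-layer lag from $\Theta(\log C)$ to $\Theta(\sqrt C)$ under flexible menus. It creates economies of scale that a single layer cannot capture.

## 6 Discussion

With flexible fees and enough layers, uncoordinated firms match a planner up to a polylogarithmic inflation of costs, although every link can be bypassed. Holding the number of layers fixed makes the worst-case inflation polynomial. Fixing the fee makes it linear.

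The lag bounds are worst-case, and we have not optimized their constants. The upper bounds use the assumption that rival chains do not react to an entrant. The factor $\ell^3$ in the lower bound uses Poisson entry. The exponent $1/(k+1)$ does not: the example for Theorem 7 needs only that each firm covers its cost and that consumers buy voluntarily. Publicly observed offers, and items that combine several licensed inputs, remain open.

## A Useful lemmas

For a type $h$ in layer $i\ge1$, define
$$m(h)=\prod_{s=1}^i\lambda(h_s),\qquad Q_{j,h}(z)=\prod_{s=0}^{i-1}\Pr[Z_j(h_s)<z].$$
Thus $m(h)$ is the expected number of firms of type $h$, and $D_j(h)=\mathbb E\,Q_{j,h}(Z_j(h))$. Only finitely many types have $m(h)>0$.

Let $H_j$ and $Z_j$ be the type and score of the offer that $j$ chooses. Write $h\preceq H_j$ if $h$ is a nonempty prefix of $H_j$. Sums over $h$ exclude $\varnothing$.

**Lemma 9 (Flows).** *For every measurable $\phi\ge0$,*
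$$\mathbb E\big[\phi(Z_j)\mathbf 1\{h\preceq H_j\}\big]=m(h)\,\mathbb E\big[Q_{j,h}(Z_j(h))\,\phi(Z_j(h))\big].$$
*In particular, for every function $f$ on types,*
$$\mathbb E\sum_{h\preceq H_j}f(h)=\sum_hm(h)D_j(h)f(h).\tag{3}$$

*Proof.* The first left-hand side is the expected sum, over firms of type $h$, of $\phi(Z_j)$ times the indicator that the winning offer lies in that firm's subtree.

A Poisson variable $N$ with mean $\lambda$ satisfies $n\Pr[N=n]=\lambda\Pr[N=n-1]$. So summing over a distinguished licensee of type $h_s$ contributes a factor $\lambda(h_s)$. It leaves the parent, with its remaining descendants, distributed as an independent $h_{s-1}$-tree.

Apply this for $s=1,\dots,i$. We obtain the factor $m(h)$ and independent trees of types $h_0,\dots,h_i$. Given that the last has best score $z$, it wins with probability $Q_{j,h}(z)$. Taking $\phi=1$ gives (3). ∎

By (3), firms of type $h$ have total expected profit $m(h)(r_hD(h)-\nu c_h)$, which is zero in equilibrium. Also, $m(h)>0$ forces $D(h)>0$ in equilibrium. Hence disintermediation occurs if and only if every $p_j$ is zero.

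**Lemma 10 (Covering).** *Fix an equilibrium. Let $\mathcal H$ be a finite set of nonempty types, closed under taking nonempty prefixes. For each $j$ in a group $S$, let $h^j\in\mathcal H\cup\{\varnothing\}$. Then*
$$\sum_{j\in S}\Pr[u_j^*<u_j(h^j)]\le\sum_{h\in\mathcal H}\frac{\nu c_h}{r_h}.$$

*Proof.* Fix $j$ and let $h_0,\dots,h_i$ be the prefixes of $h^j$. If $i=0$, the probability is zero. Otherwise draw $Z_j(h_0),\dots,Z_j(h_i)$ independently. The utility coordinate of $Z_j(h_0)$ is distributed as $u_j^*$, and that of $Z_j(h_i)$ is at least $u_j(h^j)$.

If the former is below $u_j(h^j)$, the largest of the scores has an index $s\ge1$, and it exceeds all earlier scores. By (1),
$$\Pr[u_j^*<u_j(h^j)]\le\sum_{s=1}^iD_j(h_s).$$
Sum over $j$ and apply (2). ∎

**Lemma 11 (Energy).** *For every entry profile and every consumer $j$,*
$$\sum_hm(h)D_j(h)^2\le16p_j.$$

*Proof.* Drop the index $j$, and let $G_h(z)=\Pr[Z(h)>z]$. Every child $h'$ of $h$ has $Q_{h'}=Q_h(1-G_h)$. Moreover,
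$$\tfrac12\sqrt{Q_h}\,G_h\le\sqrt{Q_h}-\sqrt{Q_h(1-G_h)}.$$
Evaluated at the winning score $Z$, the right-hand side telescopes along the chosen chain to at most $1$. The chain is empty if the consumer does not buy. Taking expectations with Lemma 9 gives
$$\sum_hm(h)E_h\le2p,\qquad\text{where }E_h=\mathbb E\big[Q_h(Z(h))^{3/2}\,G_h(Z(h))\big].$$

It remains to show that $D_j(h)^2\le8E_h$. Put $Q=Q_h(Z(h))\in[0,1]$ and $G=G_h(Z(h))$. Since $Z(h)$ has no atoms, $G$ is uniform on $[0,1]$. For $0<\eta\le1$,
$$Q\le\min\{1,\eta^2/G^2\}+Q^{3/2}G/\eta,$$
because $Q>\eta^2/G^2$ implies $\sqrt Q\,G/\eta>1$. Taking expectations gives $D_j(h)\le2\eta+E_h/\eta$. If $D_j(h)>0$, choose $\eta=D_j(h)/4$. ∎

**Lemma 12 (Crowding).** *If $\lambda(h)>0$, then $D_j(h)<\min\{1,1/\lambda(h)\}$. In equilibrium, no firm makes a private item.*

*Proof.* An $h$-tree must beat $N\sim\mathrm{Poisson}(\lambda(h))$ independent copies of itself below its parent. Hence
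$$D_j(h)\le\mathbb E\frac1{1+N}=\frac{1-e^{-\lambda(h)}}{\lambda(h)}.$$
A firm making a private item has no licensees and one potential customer. She buys only if $r_h\le\nu c_h$. If $\lambda(h)>0$, then $D(h)<1$, so the firm makes a loss, contradicting (2). ∎

## B Proofs for Section 2

**Proof of Theorem 1.** Call $h$ *viable* if $\nu c_h/C\le r_h\le\max_{j,y}w_j(y)$. Other types make a loss under every profile, so give them intensity zero. There are countably many types, and each has finitely many viable children.

For viable $h$, restrict $\lambda(h)$ to $I_h=[0,\,2Cr_h/(\nu c_h)]$. Each $D(h)$ depends continuously on finitely many coordinates. Map $\lambda(h)$ to the projection of $\lambda(h)+r_hD(h)-\nu c_h$ onto $I_h$. This is a continuous self-map of $\prod_hI_h$, so it has a fixed point by the Schauder–Tychonoff theorem.

By Lemma 12, profit is negative at the upper endpoint of $I_h$, so no coordinate of the fixed point lies there. Profit is zero at interior coordinates and nonpositive at zero coordinates. This is (2). ∎

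## C Proofs for Section 3

### C.1 Proof of Theorem 2

*Part 1.* Suppose that some firm enters, so $\sum_jp_j>0$. By Lemma 12, all firms make items of the tree. For a type $h$ whose item is at level $i$, write $n_h=n_i$. At most $n_h$ consumers have $D_j(h)>0$, so $D(h)^2\le n_h\sum_jD_j(h)^2$. By (3), (2) and Lemma 11,
$$\sum_j\mathbb E\sum_{h\preceq H_j}\frac{\nu c_h}{r_hn_h}=\sum_hm(h)\frac{D(h)^2}{n_h}\le16\sum_jp_j.$$
So some consumer buys, with positive probability, from a chain $H$ for which the inner sum is at most $16$. By Cauchy–Schwarz,
$$\nu\Big(\sum_{h\preceq H}\sqrt{c_h/n_h}\Big)^2\le16P(H).$$
If $H$ ends at level $i$, her purchase implies $P(H)+\nu c(i,M)\le t$. Hence $\nu R\le16t$.

*Part 2.* Take levels attaining $R$. Write
$$a_s=c(i_{s-1},i_s)/n_{i_s},\qquad F=\sum_s\sqrt{a_s},\qquad f=c(i_d,M),$$
so that $R=F^2+f$. Fix $t'\in(\rho\nu R,t)$. Let $\bar r_s=(t'-\nu f)\sqrt{a_s}/F$, and choose $r_s\in A\cap[\bar r_s/\rho,\bar r_s]$.

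For each of the $C/n_{i_s}$ nodes at level $i_s$, form the type that reaches it through levels $i_1,\dots,i_s$ with fees $r_1,\dots,r_s$. One of these types gives consumer $j$ utility at least $w-t'>u_j(\varnothing)$. By Lemma 10,
$$\sum_j(1-p_j)\le C\sum_s\frac{\nu a_s}{r_s}\le C\,\frac{\rho\nu F^2}{t'-\nu f}\le C\,\frac{\rho\nu F^2+\nu f}{t'}\le C\,\frac{\rho\nu R}{t'}.$$
The third inequality uses $\rho\nu F^2\le t'-\nu f$. Let $t'\uparrow t$. ∎

### C.2 Proof of Theorem 3

Self-production gives $u_j^*\ge w_j(y_j)-\Gamma$, so we may assume $t<\Gamma$. Let
$$b=\big\lceil(4\Gamma/t)^{1/d}\big\rceil\le8(\Gamma/t)^{1/d}.$$

**Compressing the plan.** Give each edge of $T$ length $\nu$ times its cost. A depth-first tour of $T$ at unit speed takes time $2\Gamma$. For $i=0,\dots,d$, partition $[0,2\Gamma]$ into $b^i$ equal intervals, so that the partitions are nested. Discard the intervals in which no node is visited for the first time.

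For each remaining interval $I$, let $v(I)$ be the lowest common ancestor of the nodes first visited in $I$. At level $0$ this is the root. The part of the tour in $I$ is connected and visits these nodes, so it also visits $v(I)$. Each of them is therefore within distance $|I|$ of $v(I)$.

If $I'\subseteq I$ is a remaining interval of the next level, then $v(I')$ lies on the path from $v(I)$ down to one of these nodes. So $v(I')$ can be made from $v(I)$ at an expense of at most $|I|$. The steps into level $i$ have total expense at most $b^i\cdot2\Gamma/b^{i-1}=2b\Gamma$.

**Applying the entry condition.** Choose $r\in A\cap[t/(2d\rho),\,t/(2d)]$. Each nested sequence $I_1\supseteq\dots\supseteq I_i$ defines a type with items $v(I_1),\dots,v(I_i)$ and all fees equal to $r$. Steps that do not change the item are omitted. The resulting nonempty types form a prefix-closed set $\mathcal H$ with $\sum_{h\in\mathcal H}\nu c_h\le2db\Gamma$.

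For consumer $j$, let $h^j$ be given by the $d$ intervals containing the first visit to a node labelled $y_j$. Its price is at most $dr\le t/2$. Finishing $y_j$ costs her at most $2\Gamma/b^d\le t/2$. Thus $u_j(h^j)\ge w_j(y_j)-t$. Lemma 10 bounds the sum in the theorem by
$$\frac{2db\Gamma}r\le\frac{4\rho d^2b\Gamma}t\le32\rho d^2(\Gamma/t)^{1+1/d}.\qquad∎$$

### C.3 Proof of Theorem 4

**Parameters.** Set
$$q=\min\Big\{k,\Big\lfloor\frac{\ln C}4\Big\rfloor\Big\},\qquad\theta=\max\Big\{0,\frac{\ln C}{q+1}-4\Big\},\qquad\delta=\tfrac12e^{-q(\theta+1)}.$$
If $q<k$, then $\theta=0$. Hence $k\theta=q\theta$ in all cases. The definitions also give $4q+(q+1)\theta\le\ln C$ and $q+1\le\ell\le4(q+1)$. Consequently,
$$\ell^3C^{1/\ell}\le64e^4(q+1)^3e^\theta.\tag{4}$$

**The economy.** Consumer $j$ has a target $y_j\in(1,2]$ and a premium $t_j\in[0,\delta]$, specified below. The shared items are $o=0$ and the targets. Among them, $c(x,y)=y-x$ if $y\ge x$, and $c(x,y)=\infty$ otherwise.

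Let $B=1/\varepsilon\ge1$. Consumer $j$ values $y_j$ at $B+t_j$. She also has a private item with cost $B$ and value $2B$. She values everything else at zero.

If $q^2e^\theta<600$, which we call the *small case*, set $t_j=0$ and $y_j=2$ for all $j$. Otherwise let $N=\lfloor q^2e^\theta/(300\delta)\rfloor$ and $a=N\delta$, so that
$$1\le q^2e^\theta/600\le a\le q^2e^\theta/300.\tag{5}$$
For $s=0,\dots,q-1$, create a class of $N_s=N4^s$ consumers. They have premium $\tau_s=\delta4^{-s}$ and targets $1+i/N_s$ for $i=1,\dots,N_s$. Note that $N_s\tau_s=a$ and $1/N_s\le\delta$. The number of these consumers is at most
$$N4^q\le q^2(4e)^qe^{(q+1)\theta}\le e^{4q+(q+1)\theta}\le C.$$
Give all remaining consumers $t_j=0$ and $y_j=2$.

**Part 1.** We may assume $\rho<\infty$. At $\nu=1+\varepsilon$,
$$u_j(\varnothing)=\max\{0,\ B+t_j-\nu y_j,\ B-1\}\le w_j(y_j)-1.$$
The plan that makes the targets in increasing order has $\Gamma=2\nu\le4$. Theorem 3, with $d=1$ and $t\uparrow1$, gives $\sum_j(1-p_j)\le512\rho$.

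**Part 2.** Let $\nu\le1$ and write $\pi(h)=P(h)/\nu$. By Lemma 12, firms make only shared items. If $j$ buys from a type $H$, then $u_j(H)\ge2B-\nu B$. This forces $x_H\le y_j$ and
$$P(H)+\nu(y_j-x_H)\le t_j-(1-\nu)B\le\nu t_j.$$
Therefore
$$\pi(H)\le t_j,\qquad0\le y_j-x_H\le\delta.\tag{6}$$
Consumers with $t_j=0$ never buy, which settles the small case. Otherwise it suffices to show that
$$V=\sum_j\sqrt{t_j}\,p_j=0.$$
Below we consider only types with $m(h)>0$. Let $J(h)=\{j:D_j(h)>0\}$. By (6), every $j\in J(h)$ has $y_j\ge x_h$ and $t_j\ge\pi(h)$.

*Step 1: every purchase needs progress.* For $j\in J(h)$, define
$$\phi_j(h)=\Big(\ln\Big(1+\frac{c_h}{y_j-x_h+\delta}\Big)-\theta\Big)_+.$$
Along a chain $H$ from which $j$ buys, the logarithms telescope to
$$\ln\frac{y_j+\delta}{y_j-x_H+\delta}\ge\ln\frac1{2\delta}=q(\theta+1).$$
The chain has at most $k$ firms, so $\sum_{h\preceq H}\phi_j(h)\ge q(\theta+1)-k\theta=q$. By (3), Cauchy–Schwarz and Lemma 11,
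$$qV\le\sum_hm(h)\sum_{j\in J(h)}\sqrt{t_j}\,D_j(h)\phi_j(h)\le\sqrt{16V\cdot Y},\tag{7}$$
where $Y=\sum_hm(h)\sum_{j\in J(h)}\sqrt{t_j}\,\phi_j(h)^2$.

*Step 2: one firm gives limited progress.* Fix $h$ and a class $s$. For members of that class in $J(h)$, the numbers $y_j-x_h+\delta$ are at least $1/N_s$ and at least $1/N_s$ apart. Since $\phi_j(h)$ is nonincreasing in this number, the sum of their $\phi_j(h)^2$ is at most
$$N_s\int_0^\infty\big(\ln(1+c_h/z)-\theta\big)_+^2\,dz=N_sc_h\int_0^\infty\frac{2v\,dv}{e^{\theta+v}-1}\le4N_sc_he^{-\theta}.$$
The equality integrates over level sets. The inequality uses $e^{\theta+v}-1\ge e^\theta(e^v-1)$ and $\int_0^\infty2v\,dv/(e^v-1)=\pi^2/3<4$.

Only classes with $\tau_s\ge\pi(h)$ meet $J(h)$. Over these classes, a geometric sum gives
$$\sum_sN_s\sqrt{\tau_s}=a\sum_s\tau_s^{-1/2}\le\frac{2a}{\sqrt{\pi(h)}}.$$
Hence
$$Y\le8ae^{-\theta}\sum_h\frac{m(h)c_h}{\sqrt{\pi(h)}}.\tag{8}$$

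*Step 3: costs must be paid by fees.* Along any chain,
$$\frac{r_{h_s}/\nu}{\sqrt{\pi(h_s)}}\le2\Big(\sqrt{\pi(h_s)}-\sqrt{\pi(h_{s-1})}\Big).$$
Zero profit gives $c_h=(r_h/\nu)D(h)$. Using (3) and (6),
$$\sum_h\frac{m(h)c_h}{\sqrt{\pi(h)}}=\sum_j\mathbb E\sum_{h\preceq H_j}\frac{r_h/\nu}{\sqrt{\pi(h)}}\le2V.$$
So (8) gives $Y\le16ae^{-\theta}V$. By (7) and (5),
$$qV\le16\sqrt{ae^{-\theta}}\;V\le\frac{16}{\sqrt{300}}\,qV.$$
Since $16<\sqrt{300}$ and $q\ge1$, we conclude that $V=0$.

**Part 3.** At $\nu=1$, every consumer makes her private item, so $\sum_ju_j^*=CB$. Outside the small case, making the whole line gives
$$\mathrm{OPT}(L)\ge CB+qa-2L.$$
By (5), this exceeds $CB$ whenever $L<q^3e^\theta/1200$. By (4) and $q\ge1$, that threshold is at least an absolute constant times $\ell^3C^{1/\ell}$.

In the small case, the right-hand side of (4) is bounded by an absolute constant, since $q=0$ implies $\theta=0$. For small enough $\kappa$, we therefore only need to consider $L<1$. Private items then give $\mathrm{OPT}(L)\ge C(2B-LB)>CB$. ∎

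## D Proofs for Section 4

**Proof of Theorem 5.** Let $\Gamma=\nu c(T)$. Self-production gives the bound with factor $n$. This suffices if $\Gamma=0$ or $\rho=\infty$. Otherwise put $K=32\rho d^2$. Integrating Theorem 3,
$$\sum_{j\in S}\mathbb E\big(w_j(y_j)-u_j^*\big)_+\le\Gamma\int_0^\infty\min\{n,Kz^{-1-1/d}\}\,dz=\Gamma(d+1)K^{\frac d{d+1}}n^{\frac1{d+1}}.$$
Finally, $(d+1)K^{d/(d+1)}\le32(d+1)^3\rho^{d/(d+1)}$. ∎

**Proof of Theorem 6.** The lower bound follows from Theorems 1 and 4. For the upper bound, apply Theorem 5 to all consumers and maximize over plans. If $\ell\ge2$, take $d=\ell-1$. If $\ell=1$, use the factor $C$. ∎

## E Proofs for Section 5

**Proof of Theorem 7.** The upper bound is Theorem 5 with $d=k$.

For the lower bound, $\sigma/2<\rho$, so there is a $t>0$ such that $A$ misses $[2t/\sigma,t]$. Let
$$b=\big\lfloor(C/\sigma)^{1/(k+1)}\big\rfloor\ge1,\qquad\nu=\frac{2tC}{\sigma b}.$$
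Consider a tree in which $o$ has one child and every node at levels $1,\dots,k$ has $b$ children. Production only moves down, and edges into level $i$ cost $b^{1-i}$. The whole tree costs $k+1$.

Assign $\lfloor C/b^k\rfloor$ consumers to each of the $b^k$ leaves, which accounts for at least $C/2$ consumers. They value their own leaf at $t$. All other values are zero.

A firm at level $i$ can be paid by at most $Cb^{1-i}$ consumers. If it descends two or more levels, it spends more than $\nu b^{2-i}$. It then needs a fee above $\nu b/C=2t/\sigma$ to break even, and a fee of at most $t$ to sell. The menu has no such fee.

So every firm descends one level, and none reaches a leaf. The last edge costs a consumer $\nu b^{-k}\ge2t$, so $W=0$. Meanwhile,
$$\mathrm{OPT}(L\nu)\ge Ct/2-L\nu(k+1),$$
which is positive for $L<\sigma b/(4(k+1))$. The lower bound follows from $b\ge\frac12(C/\sigma)^{1/(k+1)}$.

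If $\rho>C$, choose $t$ so that $A$ misses $[t/C,t]$. Take a single item that costs $t$ to make and that everyone values at $(1-\eta)t$. No firm breaks even and nobody self-produces, so $W=0$. But $\mathrm{OPT}(L\nu)>0$ for $L<(1-\eta)C$. Letting $\eta\downarrow0$ gives $L(C,k,A)\ge C$, and Theorem 5 gives equality. ∎

**Proof of Proposition 8.** A plan of finite cost makes each of its non-blank items directly from $o$. Fix such an item $y$. Let $\Gamma_y=\nu c(o,y)$, and let $S_y$ be the consumers assigned to $y$.

Apply Lemma 10 to the single type $((y,r))$ with $r\in A\cap[t/\rho,t]$. This gives
$$\sum_{j\in S_y}\Pr[u_j^*<w_j(y)-t]\le\min\{C,\rho\Gamma_y/t\}.$$
By self-production, the left-hand side vanishes for $t\ge\Gamma_y$. Its integral over $t$ is therefore at most $\rho(1+\ln C)\Gamma_y$. Summing over $y$ proves the first claim.

For the second, take $\nu=1$ and one item of cost $1$, which consumer $j$ values at $(1-\eta)/j$. Every fee raises less than $1$ and nobody self-produces, so $W=0$. But $\mathrm{OPT}(L)>0$ for $L<(1-\eta)\sum_{j\le C}1/j$. Let $\eta\downarrow0$. ∎
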